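\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{obs}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bbs}{\bb^*}
\newcommand{\bh}{\widehat{\bb}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\D}{\boldsymbol{\Delta}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tl}[1]{(\mathrm{TL}_{#1})}
\newcommand{\cl}{(\mathrm{CL}_{\mu,\gamma})}

\begin{document}

\title{Trimming and Clipping: Short Proofs for the Trimmed Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
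The trimmed Lasso exempts a fixed number of coefficients from the $\ell_1$ penalty, while the clipped Lasso caps the penalty on each coefficient. Bertsimas, Copenhaver, and Mazumder characterized when a solution of the first problem also solves the second. We revisit their analysis, with the following results:
\begin{enumerate}
\item We prove the characterization by comparing two partial derivatives, with no auxiliary lemma. The proof identifies all admissible parameter values, and it extends to other losses and to the MCP and SCAD penalties.
\item We show that the original statement needs a correction in the case of ties, and our theorem supplies it.
\item We give short proofs of their exact penalty and robustness theorems. In particular, their approximation theorem for min-min robust regression follows, with an explicit rate, from one chain of inequalities.
\end{enumerate}
\end{abstract}

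\section{Introduction}\label{sec:intro}

There are two natural ways to stop the Lasso from shrinking large coefficients. One can exempt a prescribed number of them from the penalty, or one can exempt any number of them at a fixed price each. This paper concerns when the two rules produce the same estimator.

\subsubsection*{Context}

Fix $\y\in\R^n$ and $\X\in\R^{n\times p}$, and write $L(\bb)=\frac12\|\y-\X\bb\|_2^2$. Order the entries of $\bb$ so that $|\beta_{(1)}|\geq\cdots\geq|\beta_{(p)}|$, and put $T_k(\bb)=\sum_{i>k}|\beta_{(i)}|$ for $0\leq k\leq p$. The trimmed Lasso \cite{bcm,gtt} and the clipped Lasso \cite{zhang} are the problems
\begin{align*}
&\min_{\bb}\; L(\bb)+\lambda T_k(\bb),\tag{$\mathrm{TL}_{\lambda,k}$}\\
&\min_{\bb}\; L(\bb)+\mu\sum_{i=1}^p\min\{\gamma|\beta_i|,1\}.\tag{$\mathrm{CL}_{\mu,\gamma}$}
\end{align*}
For fixed $\lambda>0$, let $z_k$ be the infimum in $\tl{\lambda,k}$. Then $z_0\geq z_1\geq\cdots\geq z_p\geq0$.

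\subsection*{The characterization}

Let $\bbs$ solve $\tl{\lambda,\ell}$, and put $m=\min\{\ell,\|\bbs\|_0\}$. Bertsimas, Copenhaver, and Mazumder \cite[Theorem 4.2]{bcm} state that $\bbs$ solves $\cl$ for some $\mu,\gamma>0$ with $\mu\gamma=\lambda$ exactly when
\begin{equation}\label{eqn:chord}
z_m<\frac{j-m}{j-i}\,z_i+\frac{m-i}{j-i}\,z_j\qquad\text{for all }0\leq i<m<j\leq p.
\end{equation}
We take this to be the main theorem of their paper.\footnote{Numbering refers to the arXiv version of August 2017. That paper does not single out one theorem, so we also prove its two other principal results, on exact penalization and on robustness.} Read literally, each direction of the statement fails in a boundary case (Examples \ref{eg:tie} and \ref{eg:end}). We therefore prove a corrected statement. It has the same hypotheses, and it contains the original outside those boundary cases.

\subsection*{Existing arguments}

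The only earlier proof of the characterization that we know is the one in \cite{bcm}. It rests on a three-part lemma \cite[Lemma 4.3]{bcm}. The first part uses the quadratic loss and the homogeneity of $T_k$ to derive a formula for the optimal value. The other two parts describe when one vector can be optimal at several trimming levels. A two-case argument then shows that $m$ is the only minimizer of $k\mapsto\mu k+\lambda T_k(\bbs)$.

The convex geometry behind \eqref{eqn:chord} is familiar from the comparison of constrained and penalized subset selection; see Nikolova \cite{nikolova} and Soussen et al.\ \cite{soussen}. In that setting the unpenalized coordinates of a solution are just its support. Here the trimmed and clipped problems might exempt different coordinates of the same vector, and the work lies in showing that they do not.

\subsection*{What this paper is about}

Our contributions are the following:
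\begin{enumerate}
\item We show directly that the two problems exempt the same coordinates. At a solution of either one, a nonzero coordinate is exempt precisely when the partial derivative of the loss in that coordinate vanishes. This is the standard first-order condition for a weighted Lasso, and it replaces both the lemma and the case analysis above. From \cite{bcm} we keep the idea of writing the clipped penalty as a minimum of trimmed ones, and the final rearrangement that leads to \eqref{eqn:chord}. Both are proved here.

\item The argument needs neither a quadratic loss nor a homogeneous penalty. It therefore also covers MCP \cite{mcp} and SCAD \cite{scad}.

\item We shorten the longest proof in \cite{bcm}, which shows that the trimmed Lasso approximates a min-min robust problem \cite[Theorem B.2]{bcm}. Its two cases and five preliminary estimates become one chain of inequalities. We also prove the exact penalty theorem \cite[Theorem 2.3]{bcm} from the triangle inequality.
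\end{enumerate}
No proof below relies on a cited result.

\subsubsection*{Paper structure}

Section \ref{sec:basic} sets up notation and treats exact penalization. Section \ref{sec:main} proves the main theorem, using only Section \ref{ssec:obs}. Section \ref{sec:rob} treats robustness, and Section \ref{sec:conc} concludes. The appendix checks the examples.

\section{Structural properties}\label{sec:basic}

We first express both problems through one family of functions. We then prove that the trimmed penalty is exact.

\subsection{Basic observations}\label{ssec:obs}

For a set $S\subseteq\{1,\ldots,p\}$ of exempt coordinates, define
$$f_S(\bb)=L(\bb)+\lambda\sum_{i\notin S}|\beta_i|.$$
When $\mu\gamma=\lambda$, the objective of $\cl$ is $C(\bb)=L(\bb)+\sum_i\min\{\lambda|\beta_i|,\mu\}$. Trimming exempts the best $k$ coordinates, and clipping lets each coordinate pay either $\lambda|\beta_i|$ or $\mu$. Thus
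\begin{equation}\label{eqn:rep}
L+\lambda T_k=\min_{|S|=k}f_S\qquad\text{and}\qquad C=\min_S\,\bigl(f_S+\mu|S|\bigr).
\end{equation}
Taking infima over $\bb$ gives (cf.\ \cite[Section 4.2]{bcm})
\begin{equation}\label{eqn:val}
\inf C=\min_{0\leq k\leq p}\,(z_k+\mu k).
\end{equation}

\subsection{Exact penalization}\label{ssec:exact}

Let $M$ be the largest Euclidean norm of a column of $\X$. The next result has the same threshold as in \cite{bcm}, and it also allows $\eta=0$.

\begin{theorem}[{cf.\ \cite[Theorem 2.3]{bcm} and \cite{gtt}}]\label{thm:exact}
Let $0\leq k\leq p$, $\eta\geq0$, and $\lambda>M\|\y\|_2$. Minimizing $F(\bb)=L(\bb)+\eta\|\bb\|_1+\lambda T_k(\bb)$ over $\R^p$ gives the same value and the same solutions as minimizing $L(\bb)+\eta\|\bb\|_1$ subject to $\|\bb\|_0\leq k$.
\end{theorem}

\begin{proof}
The objectives agree on $k$-sparse vectors. So it suffices, given $\bb$ with $t=T_k(\bb)>0$, to find a $k$-sparse vector with smaller $F$. If $\zero$ is not such a vector, then $F(\bb)\leq\frac12\|\y\|_2^2$. The numbers $a=\|\y-\X\bb\|_2$ and $s=\sqrt{a^2+2\lambda t}$ then satisfy $a<s\leq\|\y\|_2$, and hence
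$$s-a=\frac{2\lambda t}{s+a}\geq\frac{\lambda t}{\|\y\|_2}>Mt.$$
Let $\ph$ keep $k$ entries of $\bb$ of largest magnitude and be zero elsewhere. The triangle inequality gives $\|\y-\X\ph\|_2\leq a+Mt<s$. Therefore $F(\ph)<s^2/2+\eta\|\bb\|_1=F(\bb)$.
\end{proof}

The proof in \cite{bcm} passes through a binary reformulation and a proximal fixed-point equation. The one above adapts Clarke's argument that distance is an exact penalty for a Lipschitz objective \cite[Proposition 2.4.3]{clarke}; see \cite{llx} for trimmed penalties with Lipschitz objectives. It concerns global solutions only. Stronger results, on local minima and directional stationary points, are due to Amir, Basri, and Nadler \cite{abn} (who also treat $\eta=0$) and to Yagishita and Gotoh \cite{yg}.

\section{Connection to the clipped Lasso}\label{sec:main}

Section \ref{ssec:main} proves the main theorem. Section \ref{ssec:eg} gives examples, and Section \ref{ssec:gen} carries the proof over to other penalties.

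\subsection{When a trimmed solution is a clipped solution}\label{ssec:main}

The theorem says that $\bbs$ solves the clipped problem exactly when $m$ is an optimal number of exemptions to buy at price $\mu$.

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and $0\leq\ell\leq p$. Let $\bbs$ solve $\tl{\lambda,\ell}$, and put $m=\min\{\ell,\|\bbs\|_0\}$. For $\mu,\gamma>0$ with $\mu\gamma=\lambda$, the vector $\bbs$ solves $\cl$ if and only if
\begin{equation}\label{eqn:price}
z_m+\mu m=\min_{0\leq k\leq p}\,(z_k+\mu k).
\end{equation}
\end{theorem}

\begin{proof}
Let $S$ index $m$ entries of $\bbs$ of largest magnitude. These entries are nonzero, and $T_m(\bbs)=T_\ell(\bbs)$ by the definition of $m$. Hence
$$f_S(\bbs)=z_\ell\leq z_m\leq f_S(\bb)\qquad\text{for all }\bb,$$
so $\bbs$ minimizes $f_S$ with value $z_m$. If \eqref{eqn:price} holds, then \eqref{eqn:rep} and \eqref{eqn:val} give $C(\bbs)\leq z_m+\mu m=\inf C$.

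Conversely, suppose that $\bbs$ minimizes $C$, and let $S'=\{i:\lambda|\beta_i^*|\geq\mu\}$. We have $f_{S'}+\mu|S'|\geq C$ with equality at $\bbs$, so $\bbs$ also minimizes $f_{S'}$. Suppose some $i$ lies in exactly one of $S$ and $S'$. Then $\beta_i^*\neq0$, so the partial derivatives $\partial_if_S(\bbs)$ and $\partial_if_{S'}(\bbs)$ exist and differ by $\pm\lambda$. This is impossible, since both must vanish. Thus $S'=S$ and $\inf C=C(\bbs)=z_m+\mu m$, which by \eqref{eqn:val} is \eqref{eqn:price}.
\end{proof}

To recover the form \eqref{eqn:chord}, we solve \eqref{eqn:price} for $\mu$. It reads $\mu_-\leq\mu\leq\mu_+$, where
$$\mu_-=\max_{j>m}\frac{z_m-z_j}{j-m},\qquad\mu_+=\min_{i<m}\frac{z_i-z_m}{m-i}.$$
Here $\mu_-=0$ if $m=p$, and $\mu_+=\infty$ if $m=0$. Both numbers are nonnegative, and $\mu_+>0$ means that $m=0$ or $z_{m-1}>z_m$. Call $\mu>0$ \emph{admissible} if $\bbs$ solves $\cl$ with $\gamma=\lambda/\mu$.

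\begin{corollary}[{corrected form of \cite[Theorem 4.2]{bcm}}]\label{cor:main}
In the setting of Theorem \ref{thm:main}:
\begin{enumerate}[(a)]
\item Some $\mu$ is admissible if and only if $\mu_+>0$ and \eqref{eqn:chord} holds with $\leq$ in place of $<$.
\item More than one $\mu$ is admissible if and only if $\mu_+>0$ and \eqref{eqn:chord} holds.
\item If $\mu_-\neq\mu_+$, then some $\mu$ is admissible if and only if \eqref{eqn:chord} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
The admissible values are the positive numbers in $[\mu_-,\mu_+]$. If $m\in\{0,p\}$, then \eqref{eqn:chord} is vacuous and this interval is $[\mu_-,\infty)$ or $[0,\mu_+]$, which gives all three claims. Otherwise, rearrange \eqref{eqn:chord} as $\frac{z_m-z_j}{j-m}<\frac{z_i-z_m}{m-i}$. So \eqref{eqn:chord} says that $\mu_-<\mu_+$, and its weak form says that $\mu_-\leq\mu_+$. The claims again follow.
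\end{proof}

\subsection{Examples}\label{ssec:eg}

Corollary \ref{cor:main}(c) is the original statement with the proviso $\mu_-\neq\mu_+$. Neither direction survives without that proviso. The computations are in Appendix \ref{app:proof}.

\begin{example}\label{eg:tie}
Let $\X$ be the $2\times2$ identity, $\y=(2,2)$, and $\lambda=\ell=1$. Then $(z_0,z_1,z_2)=(3,\frac32,0)$, and $\bbs=(2,1)$ solves $\tl{1,1}$. Condition \eqref{eqn:chord} fails, yet $\mu=\frac32$ is admissible.
\end{example}

\begin{example}\label{eg:end}
Let $\X=(1\;\;1)$, $\y=(2)$, $\lambda=1$, and $\ell=2$. Then $\bbs=(1,1)$ solves $\tl{1,2}$. Condition \eqref{eqn:chord} holds vacuously, yet no $\mu$ is admissible.
\end{example}

The strict inequality enters the proof in \cite{bcm} where $m$, the unique minimizer of $\mu k+\lambda T_k(\bbs)$, is taken to be the unique minimizer of $\mu k+z_k$. In Example \ref{eg:tie}, other vectors tie with $\bbs$ at other values of $k$.

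\subsubsection*{Strict containment}

The correction does not affect the conclusion of \cite{bcm} that trimming yields strictly more estimators than clipping. For the containment, take any minimizer $\bbs$ of $C$ and define $S'$ as above. Then \eqref{eqn:val} gives $f_{S'}(\bbs)\leq z_{|S'|}$, so $\bbs$ solves $\tl{\lambda,|S'|}$. For strictness one must also exclude parameters with $\mu\gamma\neq\lambda$, and the same partial derivative does this.

\begin{obs}\label{obs:forced}
Suppose that $\bbs$ solves $\tl{\lambda,\ell}$ and $\|\bbs\|_0>\ell$. If $\bbs$ solves $\cl$ for some $\mu,\gamma\geq0$, then $\mu\gamma=\lambda$.
\end{obs}

\begin{proof}
With $S$ as before, choose $i\notin S$ with $\beta_i^*\neq0$. Since $\bbs$ minimizes $f_S$, we have $|\partial_iL(\bbs)|=\lambda$. As in Theorem \ref{thm:main}, $\bbs$ also minimizes $L(\bb)+\mu\gamma\sum_{j\notin S'}|\beta_j|$, where $S'=\{j:\gamma|\beta_j^*|\geq1\}$. Hence $|\partial_iL(\bbs)|\in\{0,\mu\gamma\}$.
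\end{proof}

This replaces the five cases used in \cite[Appendix B]{bcm} to verify the following example.

\begin{example}[{\cite[Example 4.4]{bcm}}]\label{eg:strict}
Let $\X=\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$, $\y=(1,1)$, $\lambda=\frac12$, and $\ell=1$. Then $(z_0,z_1,z_2)=(\frac{39}{40},\frac34,0)$, and $\bbs=(\frac32,1)$ solves $\tl{1/2,1}$. Here $\|\bbs\|_0>\ell$ and $\mu_-=\frac34>\frac9{40}=\mu_+$. So $\bbs$ does not solve $\cl$ for any $\mu,\gamma\geq0$.
\end{example}

\subsection{Generalizations}\label{ssec:gen}

The proof of Theorem \ref{thm:main} used only that the loss has partial derivatives and that the penalty has nonzero slope.

\begin{proposition}\label{prop:gen}
Let $L:\R^p\to\R$ be bounded below, with $\partial_iL(\bb)$ defined whenever $\beta_i\neq0$. Let $\mu>0$, and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(0)=0$. Assume that $\psi$ has a positive derivative at every $t>0$ with $\psi(t)\neq\mu$. Put
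$$z_k=\inf_{\bb}\Bigl(L(\bb)+\sum_{i>k}\psi(|\beta_{(i)}|)\Bigr).$$
Suppose that $\bbs$ attains $z_\ell$, and let $m=\min\{\ell,\|\bbs\|_0\}$. Then $\bbs$ minimizes $L(\bb)+\sum_i\min\{\psi(|\beta_i|),\mu\}$ if and only if \eqref{eqn:price} holds.
\end{proposition}

\begin{proof}
Replace $\lambda|\beta_i|$ by $\psi(|\beta_i|)$ in Section \ref{ssec:obs} and in the proof of Theorem \ref{thm:main}. Only the last step changes. The comparison of derivatives now shows that $\psi(|\beta_i^*|)=\mu$ whenever $i$ lies in exactly one of $S$ and $S'$. Such a coordinate costs $\mu$ whether or not it is exempt. So we still have $C(\bbs)=f_S(\bbs)+\mu|S|=z_m+\mu m$.
\end{proof}

In particular, a term $\eta\|\bb\|_1$ may be added to the loss. MCP and SCAD each rise with positive slope until they reach a cap $\mu$, so we may take $\psi$ to follow the penalty up to the cap and to increase linearly afterwards. For these two penalties the $z_k$ depend on the penalty parameters, so \eqref{eqn:price} tests one choice of parameters at a time.

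\section{The robustness theorems}\label{sec:rob}

We now prove the exact and approximate min-min representations of \cite[Section 3.1]{bcm}. Fix $0\leq k\leq p$ and $\lambda>0$. Let $\U$ be the set of $n\times p$ matrices with at most $k$ nonzero columns, each of Euclidean norm at most $\lambda$. Write
$$R(\bb)=\sum_{i\leq k}|\beta_{(i)}|,\qquad h(\bb)=\|\y-\X\bb\|_2-\lambda R(\bb).$$
Since $h$ is continuous and $h(\zero)\geq0$, the intermediate value theorem gives
\begin{equation}\label{eqn:shrink}
h(\bb)<0\quad\Longrightarrow\quad\bb\neq\zero\ \text{ and }\ h(\sigma\bb)=0\text{ for some }\sigma\in[0,1).
\end{equation}

\subsection{The exact representation}

The following proof is a compressed form of the original, included for completeness.

\begin{theorem}[{\cite[Theorem 3.1]{bcm}}]\label{thm:rob}
For any norm $r$, the problems
$$\min_{\bb}\min_{\D\in\U}\;\|\y-(\X+\D)\bb\|_2+r(\bb)\qquad\text{and}\qquad\min_{\bb:\,h(\bb)\geq0}\;h(\bb)+r(\bb)$$
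have the same value and the same optimal vectors $\bb$.
\end{theorem}

\begin{proof}
The set $\{\D\bb:\D\in\U\}$ is the Euclidean ball of radius $\lambda R(\bb)$ about $\zero$. One inclusion is the triangle inequality. For the other, take $\D=\lambda\mathbf{u}\mathbf{s}'$ with $\|\mathbf{u}\|_2\leq1$, where $\mathbf{s}$ holds the signs of $k$ entries of $\bb$ of largest magnitude and is zero elsewhere. The first objective is therefore $\max\{h,0\}+r$. It agrees with the second where $h\geq0$. Where $h<0$, it is strictly lowered by moving to the point $\sigma\bb$ of \eqref{eqn:shrink}.
\end{proof}

\subsection{Dropping the constraint}

Take $r=\tau\|\cdot\|_1$ with $\tau>\lambda$. The objective becomes a trimmed Lasso objective,
$$P(\bb)=h(\bb)+\tau\|\bb\|_1=\|\y-\X\bb\|_2+(\tau-\lambda)\|\bb\|_1+\lambda T_k(\bb).$$
The claim is that the constraint $h\geq0$ matters little when $\lambda$ is small. In \cite{bcm}, an unconstrained solution is shrunk by a factor fixed in advance, and most of the work goes into showing that the result is feasible. We shrink until the constraint is met, and use optimality to bound the factor. A vector is \emph{$\delta$-optimal} for a problem if its objective value is within $\delta$ of the optimum.

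\begin{theorem}[{cf.\ \cite[Corollary 3.2 and Theorem B.2]{bcm}}]\label{thm:approx}
Let $\tau>\lambda>0$ and $\delta=\lambda\|\y\|_2/(\tau-\lambda)$.
\begin{enumerate}[(a)]
\item Every solution of $\min_{h\geq0}P$ is $\delta$-optimal for $\min P$.
\item Every solution $\bbs$ of $\min P$ lies within $\ell_1$ distance $\delta/\tau$ of a vector $\bh$ that is feasible and $\delta$-optimal for $\min_{h\geq0}P$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $P$ is continuous and coercive, so it has minimizers. Let $\bbs$ be any of them. If $h(\bbs)\geq0$, take $\bh=\bbs$. Otherwise take $\bh=\sigma\bbs$ from \eqref{eqn:shrink}, so that
\begin{equation}\label{eqn:chain}
(\tau-\lambda)\|\bbs\|_1\;\leq\;P(\bbs)\;\leq\;P(\bh)\;=\;\sigma\tau\|\bbs\|_1\;\leq\;\tau\|\bbs\|_1.
\end{equation}
The left end is at most $P(\zero)=\|\y\|_2$, so the two ends differ by $\lambda\|\bbs\|_1\leq\delta$. Each gap in \eqref{eqn:chain} is then at most $\delta$. That is, $P(\bh)-P(\bbs)\leq\delta$ and $\tau\|\bbs-\bh\|_1\leq\delta$. The constrained optimal value lies between $P(\bbs)$ and $P(\bh)$, so both claims follow.
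\end{proof}

For fixed $\tau$ and $\epsilon>0$, both $\delta$ and $\delta/\tau$ are below $\epsilon$ for all sufficiently small $\lambda$. Since $\|\cdot\|_2\leq\|\cdot\|_1$, this is the full statement of \cite[Theorem B.2]{bcm}. The bounds are of order $\lambda$ and do not depend on $\X$.

\section{Conclusions}\label{sec:conc}

The trimmed and clipped Lasso both choose a set of coordinates to exempt from the penalty. At a solution, the gradient of the loss determines which nonzero coordinates belong to that set. This fact reduces the characterization of Bertsimas, Copenhaver, and Mazumder to a comparison of the numbers $z_k+\mu k$. It also settles the boundary cases and extends the result to other bounded penalties. Their exactness and robustness theorems need no derivatives: each follows by comparing a vector with a truncated or rescaled copy of itself.

\appendix

\section{Additional proofs}\label{app:proof}

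\begin{proof}[Verification of Example \ref{eg:tie}]
The problem separates by coordinate. An exempt coordinate costs $0$, attained at $b=2$. A penalized coordinate costs $\min_b\,(\frac12(2-b)^2+|b|)=\frac32$, attained at $b=1$. This gives the values $z_k$ and the optimality of $(2,1)$. For $\mu=\frac32$ we have $C(2,1)=\frac12+\frac32+1=3$, which equals $\inf C$ by \eqref{eqn:val}. But $m=1$ and $z_1=(z_0+z_2)/2$.
\end{proof}

\begin{proof}[Verification of Example \ref{eg:end}]
The vector $(1,1)$ has zero residual, so it solves $\tl{1,2}$, and $m=p=2$. We have $C(1,1)=2\min\{1,\mu\}$. If $\mu\leq1$, then $C(2,0)=\mu$ is smaller. If $\mu>1$, then $C(1,0)=\frac32$ is smaller.
\end{proof}

\begin{proof}[Verification of Example \ref{eg:strict}]
Here $\nabla L(\bb)=(2\beta_1-3\beta_2,\,-3\beta_1+5\beta_2-1)$. Each $f_S$ is convex. A point minimizes it when $\partial_iL=0$ for $i\in S$ and $-\partial_iL$ is a subgradient of $\frac12|\cdot|$ at $\beta_i$ for $i\notin S$. The following points meet these conditions:
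$$\begin{array}{c|c|c|c}
S&\bb&\nabla L(\bb)&f_S(\bb)\\\hline
\emptyset&(0,\,1/10)&(-3/10,\,-1/2)&39/40\\
\{1\}&(3/2,\,1)&(0,\,-1/2)&3/4\\
\{2\}&(1/2,\,1/2)&(-1/2,\,0)&7/8\\
\{1,2\}&(3,\,2)&(0,\,0)&0
\end{array}$$
The values $z_k$ and the optimality of $(\frac32,1)$ follow from \eqref{eqn:rep}. Observation \ref{obs:forced} excludes $\mu\gamma\neq\frac12$, and Theorem \ref{thm:main} excludes $\mu\gamma=\frac12$.
\end{proof}

\end{document}
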